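# Minimum Inference of Regular Sets Is Hard under Random Deletions

Claude

*Autonomous unpublished manuscript*

Angluin proved that finding a smallest finite automaton compatible with a sample is NP-hard even if the sample classifies all but $x^\epsilon$ of the $x$ binary strings up to some length. Her reduction chooses which strings are missing. We prove that the problem remains hard, under randomized reductions, when worst-case labels are fixed first and $m$ strings are then deleted uniformly at random, throughout the range $x^\epsilon\le m\le x-x^\epsilon$. In parts of this range we also prove hardness of approximation.

## 1. Introduction

We study how the difficulty of finding a smallest automaton compatible with given data depends on the way the data are incomplete. Gold (1978) proved the general problem NP-hard. Two classical theorems concern samples drawn from the $x$ nonempty binary strings of length at most $k$.

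**THEOREM 1** (Trakhtenbrot and Barzdin, 1973). *If a sample classifies all $x$ strings, a smallest compatible machine can be found in polynomial time.*

**THEOREM 2** (Angluin, 1978). *For each $\epsilon>0$, deciding whether there is a compatible machine of at most a given size is NP-complete for samples that omit fewer than $x^\epsilon$ of the strings.*

The omissions in Angluin's proof are carefully placed, and all lie below a single prefix. One might therefore hope that accidental omissions are harmless. Random subsets of the strings up to a given length are also the standard data in experiments on automaton inference; see Lang, Pearlmutter, and Price (1998).

We show that random omissions suffice for hardness. An adversary labels all $x$ strings, and afterwards $m$ of them are deleted uniformly at random. An algorithm must succeed for every labelling, but only with probability $1/2$ over the deletions. Fix $0<\epsilon<1$ and let $m$ be an efficiently computable function of $k$. Unless $NP\subseteq BPP$, no polynomial time algorithm can

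* find a smallest compatible machine, if $x^\epsilon\le m\le x-x^\epsilon$;
* come within $m^{1-\epsilon}$ states of the minimum, if $x^\epsilon\le m\le x/2$;
* come within a certain factor $1+\eta(\epsilon)>1$ of the minimum, if $\epsilon x\le m\le x-x^\epsilon$.

The exponent in the second statement is optimal, since one can always come within $mk$ states. Section 3 treats $m\le x/2$. It also shows that, under the randomized exponential time hypothesis, $k^{10}$ random deletions already rule out polynomial time, and it recovers Theorem 2 from the same construction. Section 4 treats sparser samples. The lower bounds hold both for Angluin's machines, which have outputs on transitions, and for ordinary deterministic finite automata.

Other strengthenings of Gold's theorem let the reduction choose the strings in the sample. These include the inapproximability results of Pitt and Warmuth (1993) and of Chalermsook, Laekhanukit, and Nanongkai (2014), which give much larger ratios in that setting, and the results of Dumitru, Yoshinaka, and Shinohara (2026) on prefix-closed samples. Lingg, de Oliveira Oliveira, and Wolf (2024) discuss the difference between the two kinds of automata. Daniely and Vardi (2021) prove hardness of learning automata from uniformly random examples, assuming local pseudorandom generators; their samples contain a vanishing fraction of all strings.

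NP-hardness under random deletions was studied for graph and constraint problems by Reichman and Shinkar (2015). We follow their formulation and, like them, replicate gadgets. The plan of forcing a skeleton of states by distinguishing suffixes is due to Gold and Angluin.

## 2. Definitions

Let $U=\{0,1\}$ and let $\Lambda$ be the null string. The $s$th letter of $y$ is $y(s)$. For a set $Y$ of strings, $u^{-1}Y=\{z:uz\in Y\}$. The set of strings of lengths $1$ through $k$ is $U_1^k$, and $x=|U_1^k|=2^{k+1}-2$. Logarithms have base two. Asymptotic notation refers to $k\to\infty$ and is uniform in the other inputs.

A *machine* has a finite set of states, an initial state, and a next state and an output bit for each state and letter. Its *size* is its number of states. We write $\delta(u)$ for the state reached on $u$ and, if $u\ne\Lambda$, $\lambda(u)$ for the last output. A deterministic finite automaton (DFA) is regarded as a machine which outputs 1 on entering an accepting state.

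A set $L$ of strings and a *domain* $D\subseteq U_1^k$ determine a *sample*, which records for each $u\in D$ whether $u\in L$. A machine is *compatible* with the sample if, for all $u\in D$, $\lambda(u)=1$ exactly when $u\in L$. The least size of a compatible machine is denoted $\mathrm{opt}$.

The *random sample* $S(L,m)$ has as its domain the complement of a uniformly random $m$-element subset of $U_1^k$. Put $q=1-m/x$. In the *independent model*, each string is instead kept independently with probability $q$. In that model the most likely number of deletions is $m$, so exactly $m$ deletions occur with probability at least $1/(x+1)$. Consequently:

(∗) An event of probability $o(1/x)$ in the independent model has probability $o(1)$ for $S(L,m)$.

Whenever $m$ is a function of $k$, we assume it is computable in time polynomial in $x$. A possibly randomized algorithm *finds* machines of a stated size *under $m$ deletions* if, for all large $k$ and every $L$, on input $S(L,m)$ it outputs a compatible machine of that size with probability at least $1/2$.

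A *formula* is a propositional formula in conjunctive normal form with one to three literals per clause. The *randomized exponential time hypothesis* is equivalent, by the sparsification lemma of Impagliazzo, Paturi, and Zane (2001), to the following assertion: for some $c>0$, no bounded-error algorithm decides satisfiability of formulas with $s$ clauses in time $O(2^{cs})$.

A *triple system* $H$ consists of disjoint sets $X_0,X_1,X_2$ of *elements* and a set of *triples* from $X_0\times X_1\times X_2$, such that every element occurs in a triple. Elements and triples are both called *items*, and the *size* of $H$ is the number of items. The least number of triples covering all elements is $\mathrm{cov}(H)$. It is additive under disjoint union.

## 3. On the Effect of Random Deletions

**THEOREM 3.** *There is a deterministic algorithm, running in time polynomial in $x$, with the following property. Given a sufficiently large $k$, integers $m\le x/2$ and $g\ge1$, and a formula $\varphi$ with at most $m/(gk^8)$ clauses, it outputs a set $L\subseteq U_1^k$ and an integer $t$ such that, with probability $1-o(1)$:*

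(a) *if $\varphi$ is satisfiable, some DFA of size at most $t$ is compatible with $S(L,m)$;*

(b) *if $\varphi$ is unsatisfiable, every machine compatible with $S(L,m)$ has size greater than $t+g$.*

Angluin's reduction needs prescribed strings to be missing, which is very unlikely when $m$ is much smaller than $x$. Repeating a gadget does not by itself help, since the machine must also realize all the copies that lose no string.

We therefore give every copy its own states, which any compatible machine must pay for. Each copy represents a triple and contains one special string, its switch. If the switch is deleted, the machine can change its answer there at the cost of one new state. Three states of that copy can then also serve at three places deeper in the sample, corresponding to the elements of the triple. At those places the length bound hides everything else the states do.

We give the construction with general parameters, so that it can be used again in Section 4.

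*Proof of Theorem 3.* Let $H$ be a triple system of size $n$. Take integers $j\ge0$, $R\ge1$, $r\ge4$ and $1\le w\le r/4$. Set

$$h=k-j,\qquad K=h-r,\qquad a=\lceil\log h\rceil,$$

$$\ell_i=a+2+ir\quad(0\le i\le4),\qquad d=K-5w-\ell_4=h-5r-5w-a-2,$$

and assume that

$$n\cdot\max(R,2^r)\le 2^{d-2}.\tag{1}$$

For Theorem 3 itself we shall take $j=0$ and $w=1$.

*Copies and codes.* Give each triple $R$ strings from $1U^{d-2}1$, called its *copies*, using no string twice. Elements of $X_i$ have *type* $i$, copies have type 3, and triples have type 4.

A *code* of type $i$ is a set $C\,1\,0^{ir}\,1$ with $\emptyset\ne C\subseteq U^a$. Its members, called *code words*, have length $\ell_i$. There are at least $2^h-1$ codes of each type, so we can assign distinct codes of the appropriate types to all items and copies. The endings $10^{ir}1$ ensure that no code word is a proper suffix of a code word.

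*Roots.* We place codes at certain strings, called *roots*.

(i) Let $\gamma$ be a copy of $T=(e_0,e_1,e_2)$. The five roots

$$\gamma\,1^{(i+1)w-1}\,0\qquad(0\le i\le4)$$

carry the codes of $e_0,e_1,e_2,\gamma,T$, in that order. The string $\gamma1^{5w}$ is the *switch* of $\gamma$.

(ii) For each item $I$, of type $i$, choose a string $\alpha_I$ beginning with 0 and of length $K-\ell_i-w-r-1$. This length is at least $d-r+3$, so by (1) we can make the prefixes of length $d-r+3$ distinct. All the roots

$$\alpha_I\,y\,0\,1^{w-1}\,0\qquad(y\in U^r)$$

carry the code of $I$. The strings $\alpha_I\,y\,0\,1^{(5-i)w}$, for $y\in U^r$, are the *tests* of $I$. Their length is at most $K+4w\le h$.

No root is a prefix of another. Roots of kind (i) end in $1^w0$, and those of kind (ii) end in $01^{w-1}0$.

Let $Z$ consist of all strings $\rho v$, where $\rho$ is a root and $v$ belongs to the code at $\rho$. Then $Z$ is prefix-free and all its members end in 1. The members arising from (i) have lengths $K-(4-i)(r+w)$, and those arising from (ii) have length $K$.

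Let $W$ be the set of tests of *elements*, and put

$$L_0=ZU^*\cup W,\qquad L=U^jL_0\cap U_1^k.$$

Neither the switches nor the tests of triples belong to $L_0$.

*The skeleton.* Given a choice of $y_I\in U^r$ for each item $I$, put $\beta_I=\alpha_Iy_I0$. Call a nonempty set $v^{-1}G$, where $G$ is an assigned code, a *tail*. Let $B$ be the union of the following sets:

* $B_1$, the prefixes of the strings $\gamma1^{4w-1}$, for all copies $\gamma$;
* $B_2$, the prefixes of the strings $\alpha_Iy_I$, for all items $I$;
* $B_3$, the strings $\beta_T1^\tau$, for all triples $T$ and $0\le\tau<w$;
* $B_4$, which contains for each tail $Y$ one string $u$ that has a root as a prefix and satisfies $u^{-1}Z=Y$.

The number $t_0=|B|$ does not depend on these choices. Both $t_0$ and $L$ can be computed in time polynomial in $x$.

We have $|B_1|\le nRh$ and $|B_2\cup B_3|\le nh$. Each of the at most $2nR$ codes gives fewer than $2^a\le2h$ tails with $|v|<a$. Every other tail consists of a single suffix of some $10^{ir}1$, and there are at most $4r+7\le h$ of these. Hence

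$$t_0\le7nRh.\tag{2}$$

Fix a domain $D$. A copy $\gamma$ is *free* if $D$ is disjoint from $U^j\gamma1^{5w}$. A triple is *blocked* if none of its copies is free.

**LEMMA 1.** *If $b$ triples are blocked, the sample determined by $L$ and $D$ has a compatible DFA of size at most*

$$t_0+w\cdot\mathrm{cov}(H)+4wb+j+2.$$

*Proof.* Start with the states $B$ and a rejecting sink, and identify each member of $B_4$ with its tail. The tail $\{\Lambda\}$ is an accepting sink, and all other states reject. On a letter $c$, any other tail $Y$ goes to $c^{-1}Y$, or to the rejecting sink if that set is empty.

From $u\in B_1\cup B_2\cup B_3$, the transition on $c$ is given by the first applicable rule:

1. If $u=\alpha_Iy'$ with $y'$ a proper prefix of $y_I$, go to the next prefix of $\alpha_Iy_I$, regardless of $c$.
2. If $uc\in B_1\cup B_2\cup B_3$, go to $uc$.
3. If $uc$ is a root, go to its code.
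4. If $uc=\gamma1^{4w}$ for a copy $\gamma$ of $T$, go to $\beta_T$.
5. Go to the rejecting sink.

This DFA accepts precisely the members of $ZU^*$ that do not begin with $\alpha_e$ for any element $e$. Add one accepting state $f$, both of whose transitions lead to the rejecting sink.

Take a minimum cover. For each triple $T$ in it, duplicate the chain of $w$ states $\beta_T1^\tau$, and send the last 1-transition of the duplicate to $f$. If $T$ has a free copy $\gamma$, choose one and redirect the 1-transition of $\gamma1^{4w-1}$ to the start of the new chain. Of the accepted strings, this adds the switch of $\gamma$ and changes nothing else. If $T$ is blocked, choose any copy $\gamma$, duplicate its $4w$ states $\gamma,\gamma1,\ldots,\gamma1^{4w-1}$, and make the redirection in the duplicate only.

For each element $e$, of type $i$, choose a triple of the cover containing $e$, and let $\gamma$ be its chosen copy. Send the 0-transition of $\alpha_ey_e$ to the state $\gamma1^{iw}$, or to its duplicate if the triple is blocked. After a prefix $\alpha_ey0$, the DFA now accepts the following continuations:

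* $1^{w-1}0$, then a word of the code of $e$, then anything;
* the string $1^{(5-i)w}$;
* strings that pass through a complete code word of type greater than $i$.

The first two kinds are exactly those prescribed by $L_0$. In the third kind, the whole input has length at least $K+r+w>h$.

Thus, on strings of length at most $h$, the DFA differs from $L_0$ only at switches of free copies. Prepend $j$ rejecting states that skip the first $j$ letters. The resulting DFA is compatible and has at most the stated size. ∎

For the lower bound, say that a machine is *right* on $v\in U_1^h$ if $\lambda(v)=1$ exactly when $v\in L_0$. Call the machine *faithful* if it satisfies both of the following conditions.

(F1) For all distinct $v,v'$ of length at most $K$ and all $1\le s\le r$, there is $y\in U^r$ with $y(s)=y(r)=0$ such that the machine is right on both $vy$ and $v'y$.

(F2) The machine is right on at least one test of every item.

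In (F1) there are at least $2^{r-2}$ candidates for $y$, and the corresponding pairs $\{vy,v'y\}$ are disjoint.

Fix a faithful machine for the next three lemmas. Choose each $y_I$ so that the machine is right on the corresponding test, and use these choices to define $\beta_I$ and $B$.

**LEMMA 2.** *Let $u,u'$ be prefixes of members of $Z$, and suppose $\delta(u)=\delta(u')$. Then $u^{-1}Z$ and $u'^{-1}Z$ have the same members of length at most $K-\max(|u|,|u'|)$.*

*Proof.* Otherwise take a shortest $z$ on which they differ, say with $uz\in Z$ and $u'z\notin Z$. No prefix of $u'z$ lies in $Z$. For proper prefixes of $u'$ this follows from prefix-freeness. If $u'z'\in Z$ for a proper prefix $z'$ of $z$, then minimality gives $uz'\in Z$, again contradicting prefix-freeness.

Distinct lengths occurring in $Z$ differ by more than $r$. So there is at most one $s\in\{1,\ldots,r\}$ for which $|u'z|+s$ is such a length; put $s=r$ if there is none. Apply (F1) to $uz$, $u'z$ and $s$, obtaining $y$.

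We have $uzy\in L_0$. Since $y(s)=0$, the string $u'zy$ has no prefix in $Z$, and since $y(r)=0$, it is not in $W$. Hence $\lambda(uzy)=1$ and $\lambda(u'zy)=0$, a contradiction. ∎

For an item $I$ of type $i$ and $0\le\tau<w$, define the *class*

$$E(I,\tau)=\{\beta_I1^\tau\}\cup\{\gamma1^{iw+\tau}:\gamma\text{ is a copy of a triple equal to or containing }I\}.$$

The classes are pairwise disjoint. Call a string *marked* if it lies in $B$ or in a class. Every marked string outside $B_4$ is a proper prefix of a root.

**LEMMA 3.** *If two distinct marked strings reach the same state, they belong to the same class and are not both in $B$.*

*Proof.* Let the strings be $u,u'$, with $|u|\ge|u'|$. Every member of $u^{-1}Z$ has length at most $K-|u|$, so Lemma 2 gives

$$\emptyset\ne u^{-1}Z=\{z\in u'^{-1}Z:|z|\le K-|u|\}.\tag{3}$$

We first exclude $B_4$. The members of a tail all have the same length, so (3) cannot hold for two different tails. Suppose exactly one of $u,u'$ is in $B_4$. Every member of its quotient is a suffix of a code word, whereas every member of the other quotient has a code word as a proper suffix. The quotients are therefore disjoint, contrary to (3).

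Next we claim that if $up$ is a root, then $u'p$ is a root with the same code. Take a word $v$ of the code at $up$. By (3), $u'pv=\rho v'$ for some root $\rho$ and some word $v'$ of its code. One of $v,v'$ is a suffix of the other, so $v=v'$ and $\rho=u'p$. Applying (3) to all strings in $pU^{|v|}$ shows that the two codes coincide.

If $u\in B_1$, choose $p$ so that $up$ carries the code of a copy. Only one root carries that code, so $u'=u$, a contradiction.

If $u\in B_2$, choose $p$ so that $up=\alpha_Iy_I01^{w-1}0$. Since $p$ ends in $01^{w-1}0$, the root $u'p$ is of kind (ii), and so equals $\alpha_Iy01^{w-1}0$ for some $y$. Thus $|u'|=|u|$ and $u'$ is a prefix of $\alpha_Iy$. Every marked prefix of $\alpha_Iy$ is a prefix of $\alpha_Iy_I$, so again $u'=u$.

It follows that $u$ lies outside $B_1$ and in some class $E(I,\tau)$. Take $p=1^{w-1-\tau}0$. Then $u'p$ carries the code of $I$, and since $u'$ is marked, $u'\in E(I,\tau)$. Finally, if $I$ is a triple, this class has only one member in $B$. If $I$ is an element, all its members in $B$ lie in $B_1$, so $u\notin B$. ∎

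**LEMMA 4.** *A faithful machine has size at least $t_0+w\cdot\mathrm{cov}(H)$.*

*Proof.* By Lemma 3, $B$ reaches $t_0$ distinct states. Call all other states *new*. Call an element $e$ *served* if $\delta(\beta_e1^\tau)$ is not new for some $0\le\tau<w$. An unserved element gives $w$ new states, one from each of its classes.

Suppose $e$ is served and has type $i$. By Lemma 3,

$$\delta(\beta_e1^\tau)=\delta(\gamma1^{iw+\tau})$$

for a copy $\gamma$ of some triple $T$ containing $e$. By the choice of $y_e$ and $y_T$,

$$\lambda(\gamma1^{5w})=\lambda(\beta_e1^{(5-i)w})=1,\qquad\lambda(\beta_T1^w)=0.$$

Hence $\delta(\gamma1^{4w+\sigma})\ne\delta(\beta_T1^\sigma)$ for every $0\le\sigma<w$. As $\beta_T1^\sigma$ is the only member of $E(T,\sigma)$ in $B$, Lemma 3 shows that $\delta(\gamma1^{4w+\sigma})$ is new. So $T$ gives a new state from each of its $w$ classes.

Let $\mathcal C$ be the set of triples obtained in this way, and let $\mu$ be the number of unserved elements. States reached from different classes are distinct, so there are at least $w(|\mathcal C|+\mu)$ new states. Adding one triple for each unserved element extends $\mathcal C$ to a cover. Thus $|\mathcal C|+\mu\ge\mathrm{cov}(H)$. ∎

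We now apply the construction to $\varphi$. First we form a triple system $H_\varphi$, using the familiar truth-setting cycles of the reduction to three-dimensional matching (Garey and Johnson, 1979).

The set $X_2$ consists of the clauses and one dummy element. For a variable with $s$ occurrences, take a cycle of $2s$ elements, alternately in $X_0$ and $X_1$, whose edges are alternately called true and false. (For $s=1$ the two edges are parallel.) Assign each occurrence its own edge, a true edge if the occurrence is positive and a false edge otherwise. Complete that edge to a triple with the clause of the occurrence. Complete all remaining edges with the dummy. Finally, add a triple consisting of the dummy and two fresh elements.

Let $\kappa=|X_0|=|X_1|$. Every cover has at least $\kappa$ triples. A cover with exactly $\kappa$ triples must use the last triple and, on each cycle, either all the true edges or all the false edges. Such a selection covers the clauses exactly when it describes a satisfying assignment. So $\mathrm{cov}(H_\varphi)=\kappa$ if $\varphi$ is satisfiable, and $\mathrm{cov}(H_\varphi)\ge\kappa+1$ otherwise. The size of $H_\varphi$ is linear in the number of clauses.

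Let $H$ be the disjoint union of $g+3$ replicas of $H_\varphi$, so that $n=O(m/k^8)$. Choose

$$j=0,\qquad w=1,\qquad r=\lceil\log(40k)\rceil,\qquad R=\lceil3kx/m\rceil,$$

$$t=t_0+(g+3)\kappa+2.$$

Then $2^{d-2}=\Omega(x/k^6)$ and $n\max(R,2^r)=O(x/k^7)$, so (1) holds for large $k$.

Work in the independent model, where $q\ge1/2$. There are three kinds of bad event.

1. For some $v,v',s$ in (F1), no candidate pair is contained in $D$. There are at least $10k$ disjoint candidate pairs, so this has probability at most $x^2r(3/4)^{10k}\le x^2r\,2^{-4k}$.
2. Some item has no test in $D$. This has probability at most $n2^{-40k}$.
3. Some triple is blocked. This has probability at most $n(1-m/x)^R\le n\exp(-3k)$.

The total is $o(1/x)$. By (∗), with probability $1-o(1)$ none of these events occurs for $S(L,m)$. In that case every compatible machine is faithful and $b=0$. If $\varphi$ is satisfiable, Lemma 1 gives a compatible DFA of size at most $t$. Otherwise Lemma 4 gives the lower bound

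$$t_0+(g+3)(\kappa+1)=t+g+1.$$

This completes the proof of Theorem 3. ∎

**COROLLARY 1.** *Let $0<\epsilon<1$ and $x^\epsilon\le m(k)\le x/2$. Unless $NP\subseteq BPP$, no polynomial time algorithm finds machines of size at most $\mathrm{opt}+m^{1-\epsilon}$ under $m$ deletions. On the other hand, size at most $\mathrm{opt}+mk$ is attainable in polynomial time for every set of $m$ deletions.*

*Proof.* Take $g=\lceil m^{1-\epsilon}\rceil$. Since $m/(gk^8)\ge x^{\epsilon^2}/(2k^8)$, Theorem 3 applies to a given formula for some $k$ logarithmic in its length. Generate the random sample and run the supposed algorithm. Accept if it returns a compatible machine of size at most $t+g$. Satisfiable formulas are accepted with probability at least $1/2-o(1)$, and unsatisfiable ones with probability $o(1)$. Repetition puts satisfiability in $BPP$.

For the second assertion, label the missing strings 0 and apply Theorem 1. To bound the size of the result, take an optimal machine for the original sample and put in front of it a tree with one state for each proper prefix of a missing string. The tree gives the same outputs as the machine, except that it outputs 0 on the missing strings. A transition leaving the tree enters the state that the original machine would have reached. This realizes the completed sample with at most $mk$ additional states. ∎

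**COROLLARY 2.** *Suppose $m(k)\le x/2$, $m(k)/k^9\to\infty$, and $m(k+1)=O(m(k))$. Under the randomized exponential time hypothesis, no algorithm running in time $2^{o(m/k^8)}x^{O(1)}$ finds smallest machines under $m$ deletions.*

*Proof.* For a formula with $s$ clauses, take $g=1$ and the least $k$ with $m(k)/k^8\ge s$. Then $m/k^8=O(s)$ and $k=o(s)$. The test in the preceding proof would decide satisfiability in time $2^{o(s)}$. ∎

As Angluin observed, trying all completions of the sample takes time $2^mx^{O(1)}$. Under the hypotheses of Corollary 2, the exponent $m$ is thus optimal up to a factor $O(\log^8x)$, even for random deletions.

The construction also gives Theorem 2 by a deterministic reduction. Take $j=0$, $g=w=R=1$ and $r=4$, and delete exactly the switches. No triple is blocked. Switches begin and end with 1, so no string used in (F1) or (F2) is deleted. Some $k=O(\epsilon^{-1}\log n)$ satisfies (1) and makes the number of deletions less than $x^\epsilon$.

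## 4. Inference from Sparser Samples

When at least a constant fraction of the strings is deleted, we obtain a multiplicative gap.

**THEOREM 4.** *For every $0<\epsilon<1$ there are a constant $\eta>0$ and a deterministic algorithm, running in time polynomial in $x$, with the following property. Given a sufficiently large $k$, an integer $m$ with $\epsilon x\le m\le x-x^\epsilon$, and a formula $\varphi$ with at most $x^\eta$ clauses, it outputs a set $L\subseteq U_1^k$ and an integer $t$ such that, with probability $1-o(1)$:*

(a) *if $\varphi$ is satisfiable, some DFA of size at most $t$ is compatible with $S(L,m)$;*

(b) *if $\varphi$ is unsatisfiable, every machine compatible with $S(L,m)$ has size greater than $(1+\eta)t$.*

A sparse sample need not contain the pairs of strings used in (F1). We use the first $j$ letters to repeat the labelling many times. The counting argument of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987) then shows that every small compatible machine is faithful on one of the repetitions.

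*Proof.* We use the following theorem of Petrank (1994) on three-dimensional matching with bounded occurrences. There are constants $c$ and $0<\theta<1/2$, and a polynomial time map from formulas to triple systems with $|X_0|=|X_1|=|X_2|=\nu$ and size at most $c\nu$, with these properties. A satisfiable formula yields $\nu$ disjoint triples. For an unsatisfiable formula, every family of disjoint triples has at most $(1-2\theta)\nu$ members. (An output with an element in no triple is recognizably negative and may be replaced by a fixed negative instance.)

List the triples of a cover of size $\nu+\sigma$ in any order. Those that cover three previously uncovered elements are disjoint. If there are $\mu$ of them, then $3\mu+2(\nu+\sigma-\mu)\ge3\nu$, so $\mu\ge\nu-2\sigma$. Thus the two cases give, respectively,

$$\mathrm{cov}(H)=\nu\qquad\text{and}\qquad\mathrm{cov}(H)\ge(1+\theta)\nu.\tag{4}$$

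Put $j=\lfloor\log(1/q)\rfloor$. Then $1/2<q2^j\le1$ and $2^h\ge qx/2\ge x^\epsilon/2$. If $\eta$ is small enough, the system obtained from $\varphi$ has size at most $2^{h/12}$. Take disjoint replicas of it to obtain a system $H$ of size $n$ with

$$2^{h/12-1}\le n\le2^{h/12}.$$

From now on $\nu$ refers to $H$. Both (4) and $n\le c\nu$ remain true.

Choose $r=\lfloor h/10\rfloor$ and $w=\lfloor r/4\rfloor$. Let $\pi=\min(\epsilon,1/4)$, and let $R$ be a constant such that $(1-\pi)^R\le\theta/(32c)$. Since $d\ge3h/8-a-2$, condition (1) holds for large $k$. Put

$$t=t_0+\lfloor(1+\theta/2)w\nu\rfloor,\qquad Q=8nRh.$$

By (2), $Q\ge t_0+(1+\theta)w\nu$. We work in the independent model.

A copy is free with probability $(1-q)^{2^j}$. If $q>1/2$, this equals $1-q\ge\epsilon$. If $q\le1/2$, it is at least $(1-q)^{1/q}\ge1/4$. These events are independent for different copies. The number $b$ of blocked triples is therefore a sum of at most $c\nu$ independent indicators, with mean at most $\theta\nu/32$. By Hoeffding's inequality, $b\le\theta\nu/16$ except with probability $\exp(-\Omega(\nu))=o(1/x)$. If this bound holds and $\varphi$ is satisfiable, Lemma 1 gives a compatible DFA of size at most

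$$t_0+w\nu+\theta w\nu/4+j+2.$$

For large $k$ this is at most $t$, since $j\le k$ and $\nu=x^{\Omega(1)}$.

For the lower bound, machines of size at most $Q$ have at most $(2Q)^{2Q}\le\exp(2Qh)$ different behaviours. A behaviour that disagrees with $L$ on at least $3Qh/q$ members of $U_1^k$ is compatible with probability at most $\exp(-3Qh)$. So, except with probability $\exp(-Qh)=o(1/x)$, every compatible machine of size at most $Q$ disagrees with $L$ on fewer than $3Qh/q<6Qh\,2^j$ strings.

Take such a machine. For some $z\in U^j$, it disagrees with $L$ on fewer than $6Qh$ members of $zU_1^h$. Moreover,

$$6Qh=O(2^{h/12}h^2)<2^{r-2}$$

for large $k$. Make $\delta(z)$ the initial state. The resulting machine is right on all but fewer than $2^{r-2}$ members of $U_1^h$. It is therefore faithful, because each instance of (F1) has at least $2^{r-2}$ disjoint candidate pairs and each item has $2^r$ tests.

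If $\varphi$ is unsatisfiable, Lemma 4 and (4) show that its size is at least

$$t_0+(1+\theta)w\nu\ge t+\theta w\nu/2.$$

Machines of size greater than $Q$ satisfy this bound as well. For large $k$ we have $w\ge h/50$, and so $t\le Q\le400cRw\nu$. The bound therefore exceeds $(1+\eta)t$ whenever $\eta<\theta/(800cR)$. Finally, (∗) transfers both conclusions to $S(L,m)$. ∎

**COROLLARY 3.** *Let $0<\epsilon<1$, and suppose $NP\not\subseteq BPP$.*

(a) *If $\epsilon x\le m(k)\le x-x^\epsilon$, no polynomial time algorithm finds machines of size at most $(1+\eta)\,\mathrm{opt}$ under $m$ deletions, where $\eta$ is as in Theorem 4.*

(b) *If $x^\epsilon\le m(k)\le x-x^\epsilon$, no polynomial time algorithm finds smallest machines under $m$ deletions.*

*Proof.* For (a), use the test in the proof of Corollary 1 with Theorem 4 and the threshold $(1+\eta)t$. For (b), we may assume $\epsilon\le1/2$. Choose $k$ to be a sufficiently large multiple of the logarithm of the length of the formula. Use Theorem 3 with $g=1$ if $m(k)\le x/2$, and Theorem 4 otherwise. ∎

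## 5. Remarks and Conclusions

In Theorems 3 and 4 the upper bound is attained by a DFA, while the lower bound applies to all machines. Hence the hardness statements in the corollaries also hold when the output and the optimum refer to DFAs. The proofs apply equally to independent deletions.

Only the deletions are random in our model. The labelling is chosen by the reduction, so the results do not address randomly generated target automata. They concern minimization and imply no hardness of predicting labels.

Two quantitative questions remain. Polynomial time suffices for $O(\log x)$ deletions, while Corollary 2 begins above $\log^9x$. We have not tried to minimize this exponent, and we do not know the true threshold for random deletions. We also do not know whether the factor $1+\eta$ in Theorem 4 can be replaced by an arbitrarily large constant.

## References

Angluin, D. (1978), On the complexity of minimum inference of regular sets, *Inform. Contr.* **39**, 337–350.

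Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1987), Occam's razor, *Inform. Process. Lett.* **24**, 377–380.

Chalermsook, P., Laekhanukit, B., and Nanongkai, D. (2014), Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs, *in* "Proceedings of the 55th IEEE Symposium on Foundations of Computer Science," 444–453.

Daniely, A., and Vardi, G. (2021), From local pseudorandom generators to hardness of learning, arXiv:2101.08303.

Dumitru, R. C., Yoshinaka, R., and Shinohara, A. (2026), Learning deterministic finite-state machines from the prefixes of a single string is NP-complete, arXiv:2601.12621.

Garey, M. R., and Johnson, D. S. (1979), "Computers and Intractability," Freeman, San Francisco.

Gold, E. M. (1978), Complexity of automaton identification from given data, *Inform. Contr.* **37**, 302–320.

Impagliazzo, R., Paturi, R., and Zane, F. (2001), Which problems have strongly exponential complexity?, *J. Comput. System Sci.* **63**, 512–530.

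Lang, K. J., Pearlmutter, B. A., and Price, R. A. (1998), Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm, *in* "Grammatical Inference," pp. 1–12, Springer, Berlin.

Lingg, J., de Oliveira Oliveira, M., and Wolf, P. (2024), Learning from positive and negative examples: New proof for binary alphabets, *Inform. Process. Lett.* **183**, 106427.

Petrank, E. (1994), The hardness of approximation: Gap location, *Comput. Complexity* **4**, 133–157.

Pitt, L., and Warmuth, M. K. (1993), The minimum consistent DFA problem cannot be approximated within any polynomial, *J. Assoc. Comput. Mach.* **40**, 95–142.

Reichman, D., and Shinkar, I. (2015), On percolation and NP-hardness, arXiv:1508.02071.

Trakhtenbrot, B. A., and Barzdin, Ya. M. (1973), "Finite Automata: Behavior and Synthesis," North-Holland, Amsterdam.
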